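# A DIRECT PROOF OF THE JOURANI–THIBAULT CALCULUS RULE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Jourani and Thibault estimated the geometric approximate subdifferential of $f+h\circ g$ in Banach spaces, under a qualification condition, when $f$ and $h$ are lower semicontinuous, $h$ is compactly epi-Lipschitz and $g$ is strongly compactly Lipschitzian. We derive their theorem from the definitions with one application of Ekeland's principle. No metric regularity theorem and no earlier calculus rule is used.

**0. Introduction.** This note concerns the rule

$$(0)\qquad \partial_G(f+h\circ g)(x_0)\subset \partial_G f(x_0)+\bigcup_{y^*\in\partial_G h(g(x_0))}\partial_G(y^*\circ g)(x_0)$$

for lower semicontinuous functions $f,h$ on Banach spaces, under the usual qualification condition on their singular subdifferentials. Ioffe's results [8] yield it when $h$ is directionally Lipschitzian and the Lipschitz mapping $g$ has a strict prederivative with compact values. Jourani and Thibault [12, Theorem 2.1] reached compactly epi-Lipschitz $h$ and strongly compactly Lipschitzian $g$, and so covered the finite dimensional case as well.

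Their proof rests on a long chain of results. A metric regularity theorem [11] gives an inequality between distance functions. A chain rule for Lipschitz functions [10] and a representation of the subdifferential of a distance function [8] turn it into an estimate for normals. A boundedness argument for nets then handles the weak-star closure in the definition of the normal cone, and another lemma of Ioffe leads from sets to functions. The later treatments in general Banach spaces that we know also pass through a metric inequality and the Lipschitz calculus; see Ioffe [9] and, for two sets under a tangential condition, Bivas, Krastanov and Ribarska [1].

Our aim is to remove this chain. We write a single penalty function as a supremum of Lagrangians, in which $f$, $g$ and $h$ depend on separate variables. An elementary lemma makes one Lagrangian almost stationary, and moving one variable at a time gives the three terms of (0). The multipliers are normalized from the start, so compactness alone takes care of the weak-star closure. Beyond basic functional analysis, the proof of (0) quotes only Ekeland's principle.

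Several ideas are borrowed. Applying Ekeland's principle to a perturbed positive residual, and penalizing with a distance function, are Clarke's devices [4, 5]. Splitting the epigraph variable into a sum follows Ioffe [8]. In Asplund spaces, Mordukhovich and Shao [13] obtain calculus rules from normalized multipliers through the extremal principle. Lemmas 1.2 and 1.3 below are the elementary observations behind [7, Lemma 2.5] and [12, Lemma 1.6]. Lemma 1.1 is related to the fuzzy rules for suprema in Pérez-Aros [14], and its proof uses the classical exponential smoothing of a maximum.

Section 1 establishes a multiplier rule for $G$-normals to the epigraph of $f+h\circ g$. Section 2 deduces (0), and then the formulas of [12] for $G$-normal cones and for the Clarke subdifferential.

**1. A multiplier rule for G-normal cones.** Throughout, $X$, $Y$ and $Z$ are Banach spaces and products carry the sum norm. We write $\mathbb B$ for a closed unit ball, $d_S$ for the distance to $S$, and $\sigma_H$ for the support function of $H$. We shall use the fact that a bounded weak-star convergent net converges uniformly on norm compact sets.

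For $\varphi$ Lipschitz near $x_0$ with constant $\kappa$, put
$$\varphi^-(x;v):=\liminf_{t\downarrow0}t^{-1}[\varphi(x+tv)-\varphi(x)].$$
Ioffe's approximate subdifferential [8] is
$$\partial\varphi(x_0):=\bigcap_L\ \limsup_{x\to x_0,\ \varepsilon\downarrow0}\{x^*:\langle x^*,v\rangle\le\varphi^-(x;v)+\varepsilon\|v\|\ \text{ for all }v\in L\},$$
where $L$ runs over the finite dimensional subspaces and the upper limit is taken along weak-star convergent nets. Its elements have norm at most $\kappa$. The relation $x^*\in\partial\varphi(x_0)$ is equivalent to each of the following.

(A) For every finite dimensional subspace $L$ and $\varepsilon>0$ there is $x\in x_0+\varepsilon\mathbb B$ with $\langle x^*,u\rangle\le\varphi(x+u)-\varphi(x)+\varepsilon\|u\|$ for all small $u\in L$.

(B) For every finite set $V\subset\mathbb B$ and $\varepsilon>0$ there is $x\in x_0+\varepsilon\mathbb B$ with $\langle x^*,v\rangle\le\varphi^-(x;v)+\varepsilon$ for all $v\in V$.

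Clearly (A) implies membership, and membership implies (B). Applying (B) to a finite $\varepsilon$-net of the unit sphere of $L$ gives (A) with $(2+\kappa+\|x^*\|)\varepsilon$ in place of $\varepsilon$.

The $G$-normal cone is $N_G(S;x_0):=\mathrm{cl}_{w^*}(\mathbb R_+\partial d_S(x_0))$. The sets $\partial_Gf(x_0)$ and $\partial_G^\infty f(x_0)$ consist of the $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, belongs to $N_G(\operatorname{epi}f;x_0,f(x_0))$. For Lipschitz functions $\partial=\partial_G$ (see [8]), but (0) requires only $\partial\varphi(x_0)\subset\partial_G\varphi(x_0)$. This follows from (A), because near $(x_0,\varphi(x_0))$ one has $\varphi(x)-r\le(\kappa+1)d_{\operatorname{epi}\varphi}(x,r)$, with equality on the graph.

The following lemma takes the place of the Lipschitz calculus.

LEMMA 1.1. *Let $\mathcal L$ be a convex set of real functions on $Z$ with a common Lipschitz constant. Suppose that $\Phi:=\sup_{\ell\in\mathcal L}\ell$ is finite and has a local minimum at $\bar z$. Then for each compact set $V\subset Z$ and each $\eta>0$ there are $\ell\in\mathcal L$ and $z\in\bar z+\eta\mathbb B$ such that*
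$$\ell(\bar z)\ge\Phi(\bar z)-\eta\qquad\text{and}\qquad \ell^-(z;v)\ge-\eta\quad\text{for all }v\in V.$$

PROOF. We may assume that $\Phi(\bar z)=0$ and, passing to a closed convex hull, that $V$ is convex and contains $0$. Take $\alpha\in\,]0,1]$ so small that every $z$ in $T:=\bar z+\alpha V$ satisfies $\|z-\bar z\|\le\eta$, $\Phi(z)\ge0$ and $|\ell(z)-\ell(\bar z)|\le\eta/2$ for all $\ell\in\mathcal L$. Cover $T$ by finitely many open sets $\{\ell_j>-\alpha\eta/2\}$, with $\ell_1,\dots,\ell_N\in\mathcal L$, each of which meets $T$. Then $-\eta\le\ell_j(\bar z)\le0$ for every $j$. For $n$ large, the function
$$\Psi:=\frac1n\log\Big(\frac1N\sum_{j=1}^Ne^{n\ell_j}\Big)\ \ge\ \max_j\ell_j-\frac{\log N}{n}$$
satisfies $\Psi(\bar z)\le0$ and $\Psi>-\alpha\eta$ on $T$.

Let $(t_0,w_0)$ minimize $\Psi(\bar z+tw)+\eta t$ over the compact set $[0,\alpha]\times V$, and put $z:=\bar z+t_0w_0\in T$. The two inequalities for $\Psi$ force $t_0<\alpha$. For $v\in V$ and small $t>0$, convexity gives $z+tv\in\bar z+(t_0+t)V$, so
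$$-\eta t\le\Psi(z+tv)-\Psi(z)=\sum_jc_j[\ell_j(z+tv)-\ell_j(z)]+o(t),\qquad c_j:=\frac{e^{n\ell_j(z)}}{\sum_ie^{n\ell_i(z)}}.$$
The expansion holds because $\Psi$ is a smooth function of the Lipschitz functions $\ell_j$. Thus $\ell:=\sum_jc_j\ell_j\in\mathcal L$ has both properties. ∎

Recall from [10] that $g:X\to Y$ is *strongly compactly Lipschitzian* at $x_0$ if
$$t^{-1}[g(x+tv)-g(x)]\in R(v)+\|v\|\,\omega(x,tv)\mathbb B$$
for $x$ near $x_0$ and small $v$ and $t>0$. Here $R$ is an upper semicontinuous multifunction with norm compact values and $R(0)=\{0\}$, and $\omega(x,v)\to0$ as $(x,v)\to(x_0,0)$. Fix such a mapping $g$ and put $y_0:=g(x_0)$. We use only two immediate consequences of the definition: $g$ is Lipschitz near $x_0$, and for each $v\in X$ the distance from the above quotient to some compact set $R_v$ tends to $0$ as $x\to x_0$ and $t\downarrow0$.

LEMMA 1.2. *Let $(y_i^*)$ be a net in $\mathbb B_{Y^*}$ with weak-star limit $y^*$, and let $v\in X$ and $\varepsilon>0$. There are a neighbourhood $U$ of $x_0$ and an index $i_0$ such that*
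$$|(y_i^*\circ g)^-(x;v)-(y^*\circ g)^-(x;v)|\le\varepsilon\quad\text{for all }x\in U,\ i\ge i_0.$$

PROOF. For $x$ near $x_0$ and small $t$, the quotient $t^{-1}[g(x+tv)-g(x)]$ lies in $R_v+(\varepsilon/3)\mathbb B$. Eventually $|y_i^*-y^*|\le\varepsilon/3$ on $R_v$, and then $|y_i^*-y^*|\le\varepsilon$ on this larger set. ∎

Following Borwein and Strojwas [3], a set $D$ is *compactly epi-Lipschitz* at $q_0\in D$ if, for some $r>0$ and some norm compact set $H_0$,
$$D\cap(q_0+r\mathbb B)+tr\mathbb B\subset D+tH_0\qquad(0<t\le r).$$
A function has this property at a point when its epigraph has it at the corresponding point of the graph.

LEMMA 1.3. *For such a set $D$, put $H:=r^{-1}H_0$. If $\|q-q_0\|<r/2$ and $b\in\mathbb B$, then $d_D^-(q;b-k)\le0$ for some $k\in H$.*

PROOF. Take $q_n\in D$ with $\|q-q_n\|\le d_D(q)+n^{-2}$. For large $n$ we have $q_n\in q_0+r\mathbb B$, so $q_n+n^{-1}(b-k_n)\in D$ for some $k_n\in H$. Let $k$ be a cluster point of $(k_n)$. The claim follows from
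$$n\big[d_D(q+n^{-1}(b-k))-d_D(q)\big]\le n^{-1}+\|k_n-k\|.\qquad ∎$$

We now describe the multipliers. Let $P\subset X^*\times\mathbb R$ and $Q\subset Y^*\times\mathbb R$ be weak-star closed cones, and let $H\subset Y\times\mathbb R$ be nonempty and compact. Denote by $\Gamma(P,Q,H)$ the set of all $(x^*,\tau)$ for which there exist $\lambda\in[0,1]$, $y^*\in\mathbb B_{Y^*}$ and $v^*\in\partial(y^*\circ g)(x_0)$ with

$$(\mathrm M)\qquad(\lambda x^*-v^*,\lambda\tau)\in P,\qquad(y^*,\lambda\tau)\in Q,\qquad\lambda+\sigma_H(y^*,\lambda\tau)\ge\tfrac12.$$

LEMMA 1.4. *The set $\Gamma(P,Q,H)$ is weak-star closed.*

PROOF. Let a net $(x_i^*,\tau_i)$ in this set converge weak-star to $(x^*,\tau)$. The associated triples $(\lambda_i,y_i^*,v_i^*)$ are bounded, so along a subnet they converge weak-star to some $(\lambda,y^*,v^*)$. The relations (M) pass to the limit; for the last one, note that $(y_i^*,\lambda_i\tau_i)$ is eventually bounded.

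It remains to check (B) for $v^*$ and $y^*\circ g$. Given $V$ and $\varepsilon$, choose $U$ and $i$ so that, for all $v\in V$, the estimate of Lemma 1.2 holds and $|\langle v_i^*-v^*,v\rangle|\le\varepsilon$. Applying (B) to $v_i^*$ gives $x\in U\cap(x_0+\varepsilon\mathbb B)$ with $\langle v^*,v\rangle\le(y^*\circ g)^-(x;v)+3\varepsilon$ on $V$. ∎

We can now prove the multiplier rule. It needs no qualification condition.

THEOREM 1.5. *Let $g$ be strongly compactly Lipschitzian at $x_0$. Let $f:X\to\mathbb R\cup\{+\infty\}$ and $h:Y\to\mathbb R\cup\{+\infty\}$ be finite at $x_0$ and $y_0$ respectively, and lower semicontinuous near these points. Let $C,D,E$ be the epigraphs of $f$, $h$, $f+h\circ g$, and let $N_G(C),N_G(D),N_G(E)$ be their normal cones at the points of the graphs above $x_0,y_0,x_0$. If $h$ is compactly epi-Lipschitz at $y_0$ and $H$ is given by Lemma 1.3, then*
$$N_G(E)\subset\Gamma\big(N_G(C),N_G(D),H\big).$$

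PROOF. Translate so that $x_0=0$, $y_0=0$ and $f(0)=h(0)=0$. We may assume that $C$ and $D$ are closed and that $g$ is $\kappa$-Lipschitz on $X$. Indeed, set $f$ and $h$ equal to $+\infty$ outside small closed balls, and compose $g$ with the radial retraction onto a small ball. This changes none of $g,d_C,d_D,d_E$ near the origin.

By Lemma 1.4, and since $0\in\partial d_E(0)$, it suffices to treat $e^*=(x^*,\tau)\in m\,\partial d_E(0)$ with $m>0$. Put
$$K:=2(2m+\kappa+2),\qquad c:=3+\max_{k\in H}\|k\|.$$
Fix finite dimensional subspaces $L\subset X$, $M\subset Y$ and a number $\varepsilon\in\,]0,1]$.

*Step 1: the penalty function.* By (A), applied to $m\,d_E$, there are $e\in\varepsilon\mathbb B_{X\times\mathbb R}$ and $\rho\in\,]0,\varepsilon]$ such that

$$(1)\qquad m\,d_E(e+u)+\gamma(u)>0\quad\text{for }u\in L\times\mathbb R,\ \|u\|\le3\rho,$$

where $\gamma(u):=\varepsilon\|u\|-\langle e^*,u\rangle-m\,d_E(e)+\varepsilon\rho$. Write the points of
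$$Z:=(L\times\mathbb R)\times(X\times\mathbb R)\times(Y\times\mathbb R)\times X$$
as $z=(u,p,q,\xi)$, with $p=(x,r)$ and $q=(y,s)$. Define
$$S:=\{z:\ p\in C,\ q\in D,\ \xi=x\},$$
$$\Theta(z):=\big[m\|e+u-(x,r+s)\|+\gamma(u)\big]^++\|g(\xi)-y\|.$$
If $z\in S$ and $y=g(\xi)$, then $(x,r+s)\in E$. So by (1), $\Theta>0$ on the closed set $S':=\{z\in S:\|u\|\le3\rho\}$.

Choose $(x_1,t_1)\in E$ with $m\|e-(x_1,t_1)\|\le m\,d_E(e)+\varepsilon\rho$. The point
$$z_1:=\big(0,\ (x_1,f(x_1)),\ (g(x_1),t_1-f(x_1)),\ x_1\big)$$
lies in $S'$, and $\Theta(z_1)\le2\varepsilon\rho$. Moreover $\|z_1\|\to0$ as $\varepsilon\downarrow0$, uniformly in $L$ and $M$. Indeed, $\|(x_1,t_1)\|\le2\varepsilon+\varepsilon^2/m$, and $f(x_1)\to0$ because $f(x_1)\le t_1-h(g(x_1))$ and both $f$ and $h$ are lower semicontinuous.

Ekeland's principle [6] says that, for a continuous function $\Theta\ge0$ on a complete metric space and any point $z_1$, some $\bar z$ within distance $\Theta(z_1)/\varepsilon$ of $z_1$ minimizes $\Theta+\varepsilon\operatorname{dist}(\cdot,\bar z)$. Apply it on $S'$. Then $\|\bar z-z_1\|\le2\rho$, so the constraint $\|u\|\le3\rho$ is inactive at $\bar z$.

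Thus $\bar z$ is a local minimizer on $S$ of the $K/2$-Lipschitz function $\Theta+\varepsilon\|\cdot-\bar z\|$. Comparison with almost nearest points of $S$ shows that adding $(K/2)d_S$ makes $\bar z$ a local minimizer on $Z$. Since $d_S(z)\le2d_C(p)+d_D(q)+\|x-\xi\|$, the function
$$\Phi(z):=\Theta(z)+K\|x-\xi\|+Kd_C(p)+Kd_D(q)+\varepsilon\|z-\bar z\|$$
also has a local minimum at $\bar z$. Its value there is $\theta:=\Theta(\bar z)>0$.

*Step 2: an almost stationary Lagrangian.* The function $\Phi$ is the supremum of the functions
$$\begin{aligned}\ell(z):={}&\langle a^*,e+u-(x,r+s)\rangle+\lambda\gamma(u)+\langle y^*,g(\xi)-y\rangle+\langle v^*,x-\xi\rangle\\&+Kd_C(p)+Kd_D(q)+\varepsilon\|z-\bar z\|\end{aligned}$$
over all $(\lambda,a^*,y^*,v^*)\in\mathbb R\times(X^*\times\mathbb R)\times Y^*\times X^*$ with

$$(2)\qquad0\le\lambda\le1,\quad\|a^*\|\le m\lambda,\quad\|y^*\|\le1,\quad\|v^*\|\le K.$$

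These functions form a convex set and have a common Lipschitz constant. With $\bar\xi,\bar y$ denoting components of $\bar z$, put
$$b:=\theta^{-1}(g(\bar\xi)-\bar y)\in\mathbb B_Y,\qquad W:=\mathbb B_{M\times\mathbb R}\cup\big((b,0)-H\big).$$
Apply Lemma 1.1 with $V:=\mathbb B_{L\times\mathbb R}\times\mathbb B_{L\times\mathbb R}\times W\times\mathbb B_L$ and $\eta:=\min(\varepsilon,\theta/2)$. We obtain a Lagrangian $\ell$, with multipliers as in (2), and a point $z=(u,p,q,\xi)$ with $\|z-z_1\|\le3\varepsilon$. Let $\beta$ be the real component of $a^*$. Moving only $u$, only $p$, only $q$ and only $\xi$ gives, in turn,

$$\begin{aligned}
&(3)&\langle\lambda e^*-a^*,w\rangle&\le c\varepsilon&&(w\in\mathbb B_{L\times\mathbb R}),\\
&(4)&\langle a^*-(v^*,0),w\rangle&\le Kd_C^-(p;w)+c\varepsilon&&(w\in\mathbb B_{L\times\mathbb R}),\\
&(5)&\langle(y^*,\beta),w\rangle&\le Kd_D^-(q;w)+c\varepsilon&&(w\in W),\\
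&(6)&\langle v^*,w\rangle&\le(y^*\circ g)^-(\xi;w)+c\varepsilon&&(w\in\mathbb B_L).
\end{aligned}$$

Since $\bar z\in S$, we also have $\theta/2\le\ell(\bar z)\le\lambda\theta+\theta\langle y^*,b\rangle$. When $\varepsilon$ is small, $q$ is near $0$, and Lemma 1.3 gives $k\in H$ with $d_D^-(q;(b,0)-k)\le0$. Using this direction in (5), we get

$$(7)\qquad\tfrac12\le\lambda+\langle y^*,b\rangle\le\lambda+\sigma_H(y^*,\beta)+c\varepsilon.$$

*Step 3: the limit.* Direct the triples $(L,M,\varepsilon)$ by letting $L$ and $M$ increase and $\varepsilon$ decrease. Then $p,q,\xi\to0$, while $m,K,c$ stay fixed. By (2), a subnet of the multipliers converges weak-star; call its limit $(\lambda,a^*,y^*,v^*)$ again.

Every vector of $X$ eventually lies in $L$, and every vector of $Y$ in $M$. So (3) gives $a^*=\lambda e^*=(\lambda x^*,\lambda\tau)$. By (B), together with Lemma 1.2 in the case of (6), relations (4)–(6) give
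$$(\lambda x^*-v^*,\lambda\tau)\in K\partial d_C(0),\qquad(y^*,\lambda\tau)\in K\partial d_D(0),\qquad v^*\in\partial(y^*\circ g)(0).$$
Finally, (7) gives the inequality in (M). ∎

**2. Subdifferential calculus.** To obtain (0) we need only exclude $\lambda=0$. The result is Theorem 2.1 of [12], with the same hypotheses.

THEOREM 2.1. *Suppose that $g:X\to Y$ is strongly compactly Lipschitzian at $x_0$, and put $y_0:=g(x_0)$. Suppose that $f:X\to\mathbb R\cup\{+\infty\}$ and $h:Y\to\mathbb R\cup\{+\infty\}$ are finite at $x_0$ and $y_0$ respectively, and lower semicontinuous near these points. If $h$ is compactly epi-Lipschitz at $y_0$ and*

$$(H_G)\qquad y^*\in\partial_G^\infty h(y_0),\quad0\in\partial_G(y^*\circ g)(x_0)+\partial_G^\infty f(x_0)\quad\Longrightarrow\quad y^*=0,$$

*then*
$$\partial_G(f+h\circ g)(x_0)\subset\partial_Gf(x_0)+\bigcup_{y^*\in\partial_Gh(y_0)}\partial_G(y^*\circ g)(x_0).$$

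PROOF. Let $x^*$ belong to the left side. Theorem 1.5, applied to $(x^*,-1)$, gives $\lambda$, $y^*$ and $v^*\in\partial(y^*\circ g)(x_0)$ satisfying (M). If $\lambda=0$, then $-v^*\in\partial_G^\infty f(x_0)$ and $y^*\in\partial_G^\infty h(y_0)$. Hence $y^*=0$ by $(H_G)$, contrary to the inequality in (M). So $\lambda>0$, and division by $\lambda$ yields
$$x^*-\lambda^{-1}v^*\in\partial_Gf(x_0),\qquad\lambda^{-1}y^*\in\partial_Gh(y_0),\qquad\lambda^{-1}v^*\in\partial_G(\lambda^{-1}y^*\circ g)(x_0).\qquad ∎$$

The sum rule [12, Corollary 2.2] is the case $g=\mathrm{Id}$. The formula for sets [12, Theorem 1.10] is another special case.

COROLLARY 2.2. *Let $S_1\subset X$ and $S_2\subset Y$ be closed, and let $g$ be strongly compactly Lipschitzian at $x_0\in S_1\cap g^{-1}(S_2)$. Suppose that $S_2$ is compactly epi-Lipschitz at $y_0:=g(x_0)$, and that no nonzero $y^*\in N_G(S_2;y_0)$ satisfies $0\in\partial_G(y^*\circ g)(x_0)+N_G(S_1;x_0)$. Then*
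$$N_G\big(S_1\cap g^{-1}(S_2);x_0\big)\subset N_G(S_1;x_0)+\bigcup_{y^*\in N_G(S_2;y_0)}\partial_G(y^*\circ g)(x_0).$$

PROOF. Apply Theorem 2.1 to the indicator functions of $S_1$ and $S_2$. For the indicator function of a closed set, both $\partial_G$ and $\partial_G^\infty$ equal the $G$-normal cone [8]. If $r$ and $H_0$ serve for $S_2$ in the compactly epi-Lipschitz property, then $r$ and $H_0\times\{-r\}$ serve for the epigraph $S_2\times\mathbb R_+$. ∎

The multiplier rule also gives the companion result [12, Theorem 2.3]. The Clarke subdifferentials $\partial_c$ and $\partial_c^\infty$ are defined like $\partial_G$ and $\partial_G^\infty$, with the Clarke normal cone $N_c$ (the polar of the Clarke tangent cone [5]) in place of $N_G$. Here we quote one further fact from [8]: for a locally closed set, $N_c$ is the weak-star closed convex hull of $N_G$.

A set $D$ is *epi-Lipschitz-like* at $q_0\in D$ (Borwein [2]) if
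$$D\cap(q_0+r\mathbb B)+t(v+\Omega)\subset D\qquad(0<t\le r)$$
for some $r>0$, some vector $v$, and some closed convex set $\Omega\ni0$ whose polar $\Omega^0$ is weak-star locally compact. For functions the term again refers to the epigraph. We write the qualification condition in the form corresponding to (R$''$) in [12].

THEOREM 2.3. *Let $g$ be strictly differentiable at $x_0$, and put $y_0:=g(x_0)$ and $\Lambda:=g'(x_0)^*$. Let $f$ and $h$ be finite and lower semicontinuous as in Theorem 2.1, with $h$ epi-Lipschitz-like at $y_0$. If*

$$(H_c)\qquad y^*\in\partial_c^\infty h(y_0),\quad-\Lambda y^*\in\partial_c^\infty f(x_0)\quad\Longrightarrow\quad y^*=0,$$

*then $\partial_c(f+h\circ g)(x_0)\subset\partial_cf(x_0)+\Lambda\big(\partial_ch(y_0)\big)$.*

PROOF. The mapping $g$ is strongly compactly Lipschitzian at $x_0$, and $\partial(y^*\circ g)(x_0)=\{\Lambda y^*\}$ by (B). In the notation of Theorem 1.5, put $P:=N_c(C)$ and $Q:=N_c(D)$, and consider the convex set
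$$\Sigma:=\{(x^*,\tau):\ (x^*-\Lambda y^*,\tau)\in P\text{ and }(y^*,\tau)\in Q\text{ for some }y^*\in Y^*\}.$$
As in Theorem 2.1, $(H_c)$ excludes $\lambda=0$ in (M). Hence $\Gamma(P,Q,H)\subset\Sigma$ for every nonempty compact $H$.

By local compactness, $\Omega^0\cap F^0$ is bounded for some finite set $F\ni0$. The bipolar theorem then gives $\delta>0$ with
$$\delta\mathbb B\subset\Omega+\operatorname{co}F=(v+\Omega)+\delta H',\qquad H':=\delta^{-1}(\operatorname{co}F-v).$$
It follows that $D$ is compactly epi-Lipschitz, so $N_G(E)\subset\Sigma$ by Theorem 1.5. Since $v+\Omega$ lies in the Clarke tangent cone to $D$, it also follows that $\|y^*\|\le\sigma_{H'}(y^*,\tau)$ for $(y^*,\tau)\in Q$.

Multiplying the relations that define $\Sigma$ by $\lambda:=(1+\|y^*\|)^{-1}$ now shows that $\Sigma\subset\Gamma(P,Q,H')$. So these two sets coincide, and $\Sigma$ is weak-star closed by Lemma 1.4. Therefore $N_c(E)\subset\Sigma$, and the choice $\tau=-1$ gives the assertion. ∎
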